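# Exact clustering of information-optimal thresholds in arrays of noisy threshold elements

Claude

*Autonomous unpublished manuscript*

## Abstract

We consider $N$ elements in parallel, each comparing a common signal plus its own Gaussian noise with a fixed number of thresholds. All thresholds are chosen to maximize the mutual information between the signal and the list of outputs. For log-concave signal densities we prove a dichotomy. If the Gaussian tail exponent of the signal exceeds that of the noise, an optimal array contains a bounded number of distinct elements, whatever its size. If it is smaller, this number diverges with $N$.

For a Gaussian signal weaker than the noise, every sufficiently large optimal array of single-threshold or symmetric bithreshold elements consists of exactly identical elements. For a sufficiently weak Gaussian signal this holds for every $N$.

We also treat single-threshold elements read through a summing center, with a Gaussian signal and noise-to-signal amplitude ratio $\sigma$. Identical thresholds are optimal for large $N$ when $\sigma>1$, and the number of distinct optimal thresholds diverges when $\sigma<0.938$. This rules out the previously proposed limiting transition point $\sigma\simeq0.91$.

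## I. Introduction

Stochastic resonance was first studied in single nonlinear systems [1]. Interest later turned to parallel arrays, in which independent noise lets simple elements transmit an aperiodic signal [2]. Stocks found that an array of identical threshold devices benefits from noise even for suprathreshold signals [3].

Sato, Ueda and Munakata optimized an array of bithreshold elements [4]. They gave all elements the same threshold and took the signal to be weaker than the noise. Using the input–output correlation as a measure of information transmission, they obtained from linear response an optimal threshold of about $0.63$ times the noise standard deviation. This leaves open whether the elements of an optimal array should be identical at all.

McDonnell, Stocks, Pearce and Abbott examined that question numerically for single-threshold elements with a summing center and a Gaussian signal [5]. The optimal thresholds collapsed onto a few values, and onto one value for strong noise. They proposed that this structure persists as $N\to\infty$, with identical thresholds optimal above $\sigma\simeq0.91$. Kastner, Baccus and Sharpee used a similar transition for two neurons to explain retinal cell types [6].

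The related rigorous results that we know concern asymptotic or surrogate criteria. Finitely many sensor rules attain the optimal error exponent in decentralized detection [7]. Identical quantizers optimize the posterior Cramér–Rao bound, which is additive over sensors [8]. Limiting threshold distributions are studied in one-bit estimation [9] and in Bayesian design [10, 11]. These results do not decide whether two thresholds of a finite information-optimal array coincide.

Here we prove exact clustering for the mutual information itself, when all outputs are retained. For log-concave signals and any fixed number of thresholds per element, the number of distinct elements is bounded if the signal has a larger Gaussian tail exponent than the noise, and diverges if it has a smaller one. For Gaussian signals the two assumptions of Ref. [4] turn out to be linked. Large optimal bithreshold arrays are homogeneous when the signal is weaker than the noise, and are not when it is stronger.

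We use the Fisher approximation to mutual information [12], the first-order condition of Bayesian design [10], and an analyticity argument like Smith's [13]. The step to exact equality at finite $N$ uses permutation symmetry and divided differences.

Section II defines the model, and Sec. III proves the dichotomy. Section IV treats Gaussian signals and the summing center. Section V lists what remains open.

## II. Model

We measure everything in units of the noise standard deviation. The $i$th element receives
$$x_i=s+\xi_i ,$$
where the $\xi_i$ are independent standard Gaussians, with density $\varphi$ and distribution function $\Phi$. The signal $s$ is independent of the noise and has a log-concave density $p$.

An *element* is a vector $\theta=(\theta_1\le\dots\le\theta_m)\in[-\infty,\infty]^m$. Its thresholds divide the line into cells, and its output $y_\theta$ is the cell containing its input. The set $\Theta$ of allowed elements is one of the following:

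- the set $\Theta_m$ of all such vectors, for a fixed $m\ge1$;
- the bithreshold family $\Theta_b=\{(-\Lambda,\Lambda):0\le\Lambda\le\infty\}$ of Ref. [4].

Let $\Theta^\circ$ be the subset with finite, distinct thresholds.

The output of an array is $W=(y_1,\dots,y_N)$. The array is *optimal* if it maximizes $I(s;W)$ over $\Theta^N$. Optimal arrays exist by compactness. The distinct elements of an array are its *types*.

We use three standard facts about a log-concave law of variance $v$ [14]. Its density is at most $v^{-1/2}$. Its $k$th absolute central moment is at most $C_kv^{k/2}$. If it lives on $[0,\infty)$, its mean is at least $\sqrt v$. The letters $C,c$ denote positive constants independent of $N$, and $\mathcal H$ denotes entropy.

Given $s=t$, let $P_c(t)$ be the probability of a cell $c$. Let $M_c(t)$ and $V_c(t)$ be the mean and variance of the input conditioned on that cell. Then
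$$(\log P_c)'=M_c-t,\qquad(\log P_c)''=V_c-1\in[-1,0],\qquad|(\log P_c)'''|\le C. \tag{1}$$
In particular the posterior density $p_W$ of $s$ is log-concave. We write $\hat s$ and $v$ for its mean and variance.

The Fisher information of an element is
$$J_\theta(t)=\sum_cP_c(M_c-t)^2=1-\sum_cP_cV_c . \tag{2}$$
It is continuous on $\Theta\times\mathbb R$ and uniformly Lipschitz in $t$. It increases strictly when a cell is split. If $M_j^\pm$ are the means of the cells above and below $\theta_j$, then
$$\frac{\partial J_\theta(t)}{\partial\theta_j}=\varphi(t-\theta_j)\big[(M_j^+-\theta_j)^2-(\theta_j-M_j^-)^2\big]. \tag{3}$$
Discarding all thresholds but one gives the lower bound, and Gaussian tail estimates give the upper bound, in
$$\varphi(t-\theta_j)\le J_\theta(t)\le C_\theta e^{-t^2/2+C_\theta|t|}. \tag{4}$$

## III. Theoretical analysis

Define the tail exponent
$$\kappa=\liminf_{|t|\to\infty}\frac{-2\log p(t)}{t^2}\in[0,\infty].$$
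The noise has exponent $1$. A uniform signal has $\kappa=\infty$, and a Laplace or logistic signal has $\kappa=0$.

**Theorem 1.** *Let $p$ be log-concave and let $\Theta$ be $\Theta_m$ or $\Theta_b$.*

*(a) If $\kappa>1$, there is $K=K(p,\Theta)$ such that every optimal array, of any size, has at most $K$ types.*

*(b) If $\kappa<1$, the number of types of optimal arrays tends to infinity with $N$.*

### A. Information in a large array

Consider arrays of $N-O(1)$ elements whose empirical distributions on $\Theta$ converge to $\mu$, and put $J_\mu=\int J_\theta\,d\mu$. We call $\mu$ *degenerate* if $J_\mu\equiv0$. Otherwise, for some $B$ and all large $N$, at least $cN$ elements have a threshold in $[-B,B]$, and $J_\mu(t)\ge c\varphi(|t|+B)$.

**Lemma 1.** *If $\mu$ is nondegenerate, there is an estimator $\tilde s(W)\in[-\infty,\infty]$ such that $\delta=\min(1,|\tilde s-s|)$ satisfies, for every $k\ge1$,*
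$$E[(N\delta^2)^k\mid s]\le Ce^{ks^2/2+C|s|}. \tag{5}$$
*Moreover,*
$$E\big(N\min(v,1)\big)^k\le C\,Ee^{ks^2/2+C|s|}. \tag{6}$$
*The constants do not depend on $p$.*

*Proof.* For each of the $cN$ elements just described, choose a threshold $t_i\in[-B,B]$. Let $Z$ be the fraction of them with $x_i>t_i$. Put $r(s)=E[Z\mid s]$ and $\tilde s=r^{-1}(Z)$. Then
$$\delta\le|Z-r(s)|/\varphi(|s|+B+1).$$
Each indicator differs from $1_{s>0}$ with probability at most $q=\Phi(B-|s|)$. If $Nq\ge1$, Rosenthal's inequality gives
$$E[|Z-r(s)|^{2k}\mid s]\le C\big((q/N)^k+qN^{1-2k}\big)\le C(q/N)^k.$$
If $Nq<1$, then $(N\delta^2)^k\le q^{-k}$. Both cases give (5).

Since $p_W\le v^{-1/2}$, the event $|s-\tilde s|\ge\sqrt v/4$ has posterior probability at least $1/2$. This gives (6). ∎

Put
$$X_N=\log\frac{p_W(s)}{\sqrt N\,p(s)},\qquad c_N=\mathcal H(p)+\frac12\log\frac N{2\pi e}.$$

**Lemma 2.** *We have*
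$$I(s;W)-c_N\to\tfrac12E\log J_\mu(s), \tag{7}$$
*where the limit is $-\infty$ for degenerate $\mu$. For nondegenerate $\mu$, the variables $X_N$ are bounded in $L^2$, and $\hat s\to s$ and $Nv\to1/J_\mu(s)$ in probability. If also $\kappa>1$, then $Nv$ is bounded in $L^k$ for some $k>1$.*

*Proof.* Condition on a value of $s$ interior to the support of $p$. The scores $M_c-s$ are conditional means of $\xi_i$, so their fourth moments are bounded. Equation (1), the law of large numbers and the central limit theorem give, locally uniformly in $z$,
$$\log\frac{p_W(s+z/\sqrt N)}{p_W(s)}=Z_Nz-\tfrac12J_\mu(s)z^2+o_P(1),\qquad Z_N\Rightarrow\mathcal N(0,J_\mu(s)).$$

If $J_\mu>0$, concavity turns this local expansion into an exponential tail bound in $z$. The posterior density of $z$ and its moments therefore differ by $o_P(1)$ from those of $\mathcal N(Z_N/J_\mu,1/J_\mu)$. This gives the limits of $\hat s$ and $Nv$, and
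$$X_N\Rightarrow\tfrac12\log\frac{J_\mu(s)}{2\pi}-\tfrac12\chi^2_1-\log p(s).$$
If $J_\mu\equiv0$, the posterior becomes flat on every bounded $z$-interval, so $X_N\to-\infty$ in probability.

Since $I(s;W)=\frac12\log N+EX_N$, it remains to control the tails of $X_N$. For the upper tail, apply data processing to the divergence with convex function $u^{3/2}$, replacing $W$ by the unquantized inputs. Their mean is sufficient. Its noise density $\varphi_N$ is at most $\sqrt N$, so
$$Ee^{X_N/2}\le N^{-1/4}\iint\frac{p(t)\varphi_N(x-t)^{3/2}}{(p*\varphi_N)(x)^{1/2}}\,dt\,dx\le\int(p*\varphi_N)^{1/2}\le C .$$

For the lower tail, let $\mu$ be nondegenerate and set
$$q_W(t)=\frac{p(t)}2+\frac{\sqrt N}{2\pi(1+N(t-\tilde s)^2)}.$$
Considering $\delta<1$ and $\delta=1$ separately gives
$$\log\frac{q_W(s)}{\sqrt N\,p(s)}\ge-C-\log(1+N\delta^2). \tag{8}$$
The right side is bounded in $L^2$, by (5) and Jensen's inequality conditional on $s$. Also $E[q_W(s)/p_W(s)]\le1$. Hence $X_N$ is bounded in $L^2$, and (7) follows in both cases.

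Finally, (6) is bounded for $1<k<\kappa$, so $P(v>1)\le CN^{-k}$. All moments of $v$ are bounded by those of $s$. Hölder's inequality then bounds $Nv$ in $L^{k'}$ for $1<k'<k$. ∎

### B. Information added by a few elements

**Lemma 3.** *Let $s$ have any log-concave law, with mean $\hat s$ and variance $v$. For all $\theta\in\Theta$,*
$$2I(s;y_\theta)\le vJ_\theta(\hat s)+Cv^{3/2}.$$
*For every compact $\mathcal K\subset(\Theta^\circ)^k$ and every $n$, there is $C=C(\mathcal K,n)$ such that*
$$\Big\|2I(s;y_{\theta^1},\dots,y_{\theta^k})-v\sum_iJ_{\theta^i}(\hat s)\Big\|_{C^n(\mathcal K)}\le Cv^{3/2}(1+|\hat s|+v)^C .$$

*Proof.* Put $\Delta=s-\hat s$. We have
$$I(s;y_\theta)\le E\sum_cP_c(s)\log\frac{P_c(s)}{P_c(\hat s)}.$$
Expand $\log P_c(\hat s)$ about $s$ using (1). The sum is $\frac12J_\theta(s)\Delta^2+O(|\Delta|^3)$. The first claim follows because $J_\theta$ is Lipschitz.

For the second, let $c$ range over the joint outputs of the $k$ elements. On $\mathcal K$ we have $|\log P_c(t)|\le C(1+t^2)$. Every derivative of $P_c(t)$ in $t$ and the thresholds is at most $C(1+|t|)^CP_c(t)$ in absolute value. Evaluate $P_c$ at $\hat s+\tau\Delta$, write $\bar P_c=EP_c$, and define
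$$F(\tau)=\sum_c\big(E[P_c\log P_c]-\bar P_c\log\bar P_c\big),\qquad0\le\tau\le1 .$$
Then $F(1)$ is the mutual information, $F(0)=F'(0)=0$, and $F''(0)=v\sum_iJ_{\theta^i}(\hat s)$.

Any threshold derivative of $F'''$ is a finite sum of terms
$$\bar P_c^{\,1-l}\prod_{i=1}^lE[U_iP_c],$$
possibly multiplied by $\log\bar P_c$. Here $|U_i|\le C|\Delta|^{j_i}(1+|\hat s|+|\Delta|)^C$ and $\sum j_i=3$. Since $P_c\le1$, Hölder's inequality gives $|E[U_iP_c]|\le\|U_i\|_l\,\bar P_c^{\,1-1/l}$, so the powers of $\bar P_c$ cancel. Jensen's inequality gives $|\log\bar P_c|\le C(1+\hat s^2+v)$. By the moment bounds, each term is at most $Cv^{3/2}(1+|\hat s|+v)^C$. Taylor's formula finishes the proof. ∎

For nondegenerate $\mu$ define
$$g_\mu(\theta)=E\frac{J_\theta(s)}{J_\mu(s)} .$$
Suppose $\kappa>1$. Apply Lemma 3 to the posterior, multiply by $N$ and average. The variable $Nv$ is bounded in some $L^k$ with $k>1$, and $\sqrt v(1+|\hat s|+v)^C\to0$ in every $L^q$, $q<\infty$. Lemma 2 therefore gives, for additional elements,
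$$2NI(s;y_\theta\mid W)\le g_\mu(\theta)+o(1)\quad\text{uniformly on }\Theta, \tag{9}$$
$$2NI(s;y_{\theta^1},\dots,y_{\theta^k}\mid W)\to\sum_ig_\mu(\theta^i). \tag{10}$$
The convergence (10) holds with all derivatives on compact subsets of $(\Theta^\circ)^k$.

### C. Heavy tails

Every probability measure on $\Theta$ is a limit of empirical distributions. By (7), any subsequential limit $\mu$ of optimal arrays thus maximizes $E\log J_\mu(s)$, and is nondegenerate. Differentiating along $(1-\tau)\mu+\tau\delta_\theta$ at $\tau=0$, by monotone convergence, gives
$$g_\mu(\theta)\le1\quad\text{for all }\theta\in\Theta. \tag{11}$$

*Proof of Theorem 1(b).* Suppose the number of types is bounded along a subsequence. A limit $\mu$ then has finite support, so $J_\mu(t)\le Ce^{-t^2/2+C|t|}$ by (4).

Choose $\kappa<\kappa'<1$ and $|t_n|\to\infty$ with $p(t_n)\ge e^{-\kappa't_n^2/2}$. By unimodality this lower bound holds on a unit interval ending at $t_n$. For an element $\theta$ with a threshold at $t_n$, (4) gives
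$$g_\mu(\theta)\ge c\,e^{(1-\kappa')t_n^2/2-C|t_n|}\to\infty ,$$
contradicting (11). ∎

### D. Light tails

Let $\kappa>1$, let $\mu$ be nondegenerate, and put $g=g_\mu$. The weight $p/J_\mu$ is integrable. Write $\theta=(\alpha,\omega)$, where $\alpha$ is the first coordinate. For $\Theta_b$ take $\alpha=\Lambda$. For $\Theta_1$ and $\Theta_b$ there is no $\omega$.

**Lemma 4.** *The set $\mathcal M$ of maximizers of $g$ is a finite subset of $\Theta^\circ$. At each of its points the Hessian in $\omega$ is negative definite. Eliminating $\omega$ by $\partial_\omega g=0$ gives a nonconstant analytic function $\hat g(\alpha)$ near that point.*

*Proof.* A boundary point of $\Theta_m$ has a spare threshold, and using it to split a cell increases $g$. For $\Theta_b$, we have $g(\infty)=0$, and $g'(0)>0$ by (3). Thus $\mathcal M$ is a compact subset of $\Theta^\circ$.

Each point of $\Theta^\circ$ has a complex neighborhood on which no $P_c(t)$ vanishes for any real $t$. For bounded $t$ this follows from compactness. As $|t|\to\infty$, $P_c(t)$ is uniformly asymptotic either to $1$ or to $\varphi(t-\theta_j)/|t|$, where $\theta_j$ is the endpoint nearest to $t$. These asymptotics also bound $J_\theta=\sum P_c'^2/P_c$ on the neighborhood. Hence $g$ is analytic on $\Theta^\circ$.

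By (3), the Hessian of $g$ is tridiagonal with strictly positive entries next to the diagonal. A null vector with first coordinate zero must therefore vanish. At a maximizer the Hessian is negative semidefinite, so its $\omega$-block is negative definite. Thus $\hat g$ is well defined and analytic.

A point of $\mathcal M$ is nonisolated exactly when $\hat g$ is constant near it. If there were such points, they would form a compact set, and one would have the largest $\alpha$. Constancy of $\hat g$ would give nonisolated maximizers with larger $\alpha$, a contradiction. ∎

*Proof of Theorem 1(a).* Suppose there are optimal arrays whose number of types diverges. Pass to a subsequence with limit $\mu$, which is nondegenerate.

*Step 1: every element approaches $\mathcal M$.* Pick any one element from each array, and let $W$ be the output of the others. By the chain rule, the chosen element maximizes $I(s;y_\theta\mid W)$. Apply (9) to it and (10) to a fixed point of $\mathcal M$. Every limit point of the chosen elements then lies in $\mathcal M$.

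*Step 2: few types approach each point.* Fix $\theta^\circ=(\alpha^\circ,\omega^\circ)\in\mathcal M$, and choose $k\ge2$ with $\hat g^{(k)}(\alpha^\circ)\ne0$. Suppose that $k$ distinct elements of each array, along a subsequence, converge to $\theta^\circ$. Let $W$ be the output of the others, and let $F_N$ be the left side of (10). This function is symmetric in its $k$ arguments, and the chosen elements form a critical point of it.

On a fixed neighborhood, the equations $\partial F_N/\partial\omega^i=0$ determine $\omega^1,\dots,\omega^k$ uniquely from $\alpha^1,\dots,\alpha^k$, for large $N$. Substitution gives functions $f_N$ converging with all derivatives to $\sum\hat g(\alpha^i)$ on a fixed cube. By uniqueness, $f_N$ is symmetric, and $\alpha^i=\alpha^j$ implies $\omega^i=\omega^j$. So $f_N$ has a critical point with $k$ distinct coordinates, all tending to $\alpha^\circ$.

Let $S_j$ exchange $\alpha^j$ and $\alpha^{j+1}$, and consider the divided-difference operator [15]
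$$T_jf=\frac{f-f\circ S_j}{\alpha^j-\alpha^{j+1}} .$$
This is the average of $(\partial_j-\partial_{j+1})f$ along a segment in the cube. Hence $T_j$ is continuous from $C^{n+1}$ to $C^n$. For symmetric $f$, the exchange $S_j$ fixes $\partial_if$ for $i<j$ and turns $\partial_jf$ into $\partial_{j+1}f$. Newton's recursion for divided differences therefore gives
$$T_{k-1}\cdots T_1\partial_1f=\sum_{i=1}^k\frac{\partial_if}{\prod_{j\ne i}(\alpha^i-\alpha^j)} .$$
At our critical point of $f_N$, the right side is zero. By continuity of the operators, the left side tends to $\hat g^{(k)}(\alpha^\circ)/(k-1)!\ne0$. This is a contradiction.

Eventually, then, at most $k-1$ types lie near $\theta^\circ$. Since $\mathcal M$ is finite, the number of types cannot diverge. ∎

## IV. Gaussian input signal

Now let $s\sim\mathcal N(0,\varepsilon^2)$, so that $\kappa=\varepsilon^{-2}$. Here $\varepsilon$ is $\|\zeta\|$ of Ref. [4] and $1/\sigma$ of Ref. [5]. By Theorem 1 the number of types diverges when $\varepsilon>1$. Let $\lambda_*=0.6120\ldots$ be the root of $\varphi(\lambda)=2\lambda\Phi(-\lambda)$.

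**Theorem 2.** *(a) Let $\varepsilon<1$ and let $\Theta$ be $\Theta_1$ or $\Theta_b$. For all sufficiently large $N$, every optimal array has one type. For $\Theta_1$ the threshold is exactly $0$. For $\Theta_b$ it converges to the unique maximizer of $E\log J_\Lambda(s)$, which lies in $[\lambda_*,5/4)$.*

*(b) For each $\Theta$ there is $\varepsilon_0>0$ such that, for $\varepsilon\le\varepsilon_0$ and every $N$, every optimal array has one type. As $\varepsilon\to0$, this type tends to the maximizer of $J_\theta(0)$, uniformly in $N$. For $\Theta_b$ the limit is $\Lambda=\lambda_*$.*

The quantity $c_1$ maximized in Ref. [4] is proportional to $J_\Lambda(0)$, so $\lambda_*$ is the accurate value of the constant reported there as $0.63$.

For the summing center, let $\eta=0.3463\ldots$ be the root of $\eta^{1-\eta}=1/2$ in $(0,1)$. Then $\sqrt{1-\eta^2}=0.9381\ldots$.

**Theorem 3.** *Let $Y$ be the number of single-threshold elements whose input exceeds their threshold, and choose the thresholds to maximize $I(s;Y)$.*

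*(a) If $\sigma>1$, all thresholds equal $0$ for all sufficiently large $N$.*

*(b) If $0<\sigma<\sqrt{1-\eta^2}$, the number of distinct thresholds tends to infinity with $N$.*

For $\Theta_1$ or $\Theta_b$, call $\theta^*\in\Theta^\circ$ *stable* if it is the only maximizer of $g=g_{\delta_{\theta^*}}$ and $g''(\theta^*)<0$. Then $g(\theta^*)=1$, and for every $\nu\ne\delta_{\theta^*}$,
$$E\log J_\nu-E\log J_{\theta^*}\le\int g\,d\nu-1<0 .$$
So the empirical distributions of optimal arrays converge to $\delta_{\theta^*}$. For $\varepsilon<1$, Steps 1 and 2 above, with $k=2$, show that these arrays eventually have one type. The main task in Theorem 2(a) is thus to find a stable element.

Let $R(u,\ell)$ be the mean of $\mathcal N(u,1)$ conditioned on $(0,\ell)$:
$$R(u,\ell)=u+\frac{\varphi(u)-\varphi(\ell-u)}{\Phi(\ell-u)-\Phi(-u)} .$$
It increases in both arguments. Put $R(u)=R(u,\infty)$ and $\rho=\varphi/\Phi$. Differentiation gives
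$$R'=1-\rho R=1-R^2+uR,\qquad R''=\rho(R^2-R'), \tag{12}$$
$$\big(\Phi R''/\rho\big)'=2\Phi RR',\qquad\big(\Phi R'''/\rho\big)'=3\Phi(R^2-R')(1-2R').$$
The two differentiated expressions in the last line vanish at $-\infty$. Hence $R$ is strictly convex, as is known [16], and $R''$ increases as long as $R'\le1/2$. Note also that $R(-\lambda_*)=\lambda_*$.

### A. Single-threshold elements

Here $J_\theta(s)=J(s-\theta)$, where $J=\varphi h_1$ and
$$h_1(u)=\frac{\varphi(u)}{\Phi(u)\Phi(-u)}=R(u)+R(-u).$$
The function $h_1$ is even and convex. For $\varepsilon<1$, the weight $w=p/J$ is therefore even and strictly decreasing in $|s|$. By (3), $J'(u)=\varphi(u)[R(-u)^2-R(u)^2]<0$ for $u>0$. Thus $g$ is even, and
$$g'(\theta)=\int_0^\infty J'(u)\,[w(\theta-u)-w(\theta+u)]\,du<0\quad(\theta>0),\qquad g''(0)=-\int w'J'<0 .$$
So $0$ is stable, and the common optimal threshold tends to $0$.

To see that it equals $0$, let $I_N(\theta)$ be the information of $N$ thresholds at $\theta$. We may instead keep the thresholds at $0$ and shift the signal:
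$$I_N(\theta)-\tfrac12\log N=\int p(t+\theta)\sum_WP(W\mid t)\log\frac{P(W\mid t)}{\sqrt N\,P_\theta(W)}\,dt .$$
The logarithm is $X_N$, which is bounded in $L^2$ locally uniformly in $\theta$. Derivatives of $\log P_\theta(W)$ are polynomials in $\theta$ and posterior moments. Hence $I_N'''$ is locally bounded, uniformly in $N$.

By (7), $I_N-c_N\to\frac12E\log J(s-\theta)$ locally uniformly, so the second derivatives converge too. The limiting second derivative at $0$ is $E[sJ'(s)/J(s)]/(2\varepsilon^2)<0$. For large $N$, the even function $I_N$ is therefore strictly concave on a fixed neighborhood of $0$, and its maximizer there is $0$.

### B. Bithreshold elements

For threshold $\Lambda$, let $M(s)$ and $V(s)=M'(s)$ be the mean and variance in the middle cell. Put
$$a=R(s-\Lambda),\qquad b=\Lambda-M=R(\Lambda-s,2\Lambda),\qquad h=a+b .$$
Since $J_\Lambda=\sum P_c'M_c$, and by an integration by parts in the middle cell,
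$$J_\Lambda(s)=\varphi(s-\Lambda)h(s)+\varphi(s+\Lambda)h(-s), \tag{13}$$
$$P_0(s)(1-V(s))=\varphi(s-\Lambda)b(s)+\varphi(s+\Lambda)b(-s), \tag{14}$$
where $P_0$ is the probability of that cell.

The function $M$ is odd. For $s\ge0$,
$$0\le M(s)\le\Lambda\tanh\Lambda s,\qquad V'(s)\le0,\qquad V(s)\le V(0)\le\Lambda^2/3 . \tag{15}$$
The first bound follows by pairing inputs $\pm x$. For the second, let $f$ be the conditional input density. Since $M\le s$, the difference $f(M+y)-f(M-y)$ is nonnegative for $0<y<\Lambda-M$ and nonpositive afterwards. Its integral against $y$ vanishes. Its integral against $y^3$, which is $V'$, is therefore nonpositive. The last bound compares $V(0)$ with the uniform law.

We need the following values, rounded to four decimals:
$$R(-\tfrac54)=0.4788,\quad R'(-\tfrac54)=0.1722,\quad R''(-\tfrac54)=0.0986,\quad V(0)\big|_{\Lambda=5/4}=0.4210,$$
$$R(-1)=0.5251,\quad R(-0.35)=0.6832,\quad R(0.35,2.5)=0.8905,\quad R(0.6,2.4)=0.9686 .$$

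**Lemma 5.** *Take $\Lambda=L\in(0,5/4]$ and put $A_0=(\log(J_L/\varphi))'$. For $s\ge0$ the following hold.*

*(i) $A_0(s)\ge M(s)$.*

*(ii) $A_0$ increases strictly from $0$ to $L$ on an interval $[0,s_1]$, and exceeds $L$ afterwards.*

*(iii) If $d=L-R(-L)\ge0$, then $A_0(s)\le s+d$.*

*Proof.* By (13), $A_0=H'/H$ with $H=e^{Ls}h(s)+e^{-Ls}h(-s)$.

(i) Split $H$ into its $a$-part and its $b$-part. Since $a$ is increasing and convex, the first has logarithmic derivative at least $L\tanh Ls\ge M$. By (14), the second has logarithmic derivative $M-V'/(1-V)\ge M$.

(ii) For $0\le z\le L$, put $c_1=L-z$ and $c_2=L+z$. Then
$$(e^{-zs}H)''=e^{c_1s}\,[c_1^2h+2c_1h'+h''](s)+e^{-c_2s}\,[c_2^2h+2c_2h'+h''](-s),$$
with $h'=a'-V$ and $h''=a''-V'$. We show that this is positive. The terms in $V'$ total $-V'(s)(e^{c_1s}-e^{-c_2s})\ge0$, so we drop them.

The second bracket is then positive, because $h(-s)\ge L$, $c_2\ge L$ and $V\le L^2/3$. The first becomes $c_1^2h-2c_1(V-a')+a''$, which is positive if $V\le a'$.

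If $V>a'$, then $0.17<a'<V<0.43$, since $s-L\ge-5/4$ and $V(0)$ increases with $L$. In particular $a'<1/2$, so $a''\ge R''(-5/4)>0.098$. Also $a>0.47$ and $b\ge\sqrt V>0.41$. Hence
$$ha''>0.086>0.26^2>(V-a')^2,$$
and the quadratic in $c_1$ is again positive.

Taking $z=A_0(s)$ shows that $A_0'(s)>0$ whenever $0\le A_0(s)\le L$. The level $L$ is reached, because $e^{-Ls}H\ge a\to\infty$. This proves (ii).

(iii) Equation (3) and translation invariance give
$$J_L'(s)=-\varphi(s-L)\,[h(a-b)](s)+\varphi(s+L)\,[h(a-b)](-s).$$
The function $a-b$ is increasing and equals $-d$ at $0$. Thus $J_L'\le dJ_L$ by (13), and $A_0=s+J_L'/J_L\le s+d$. ∎

Fix $\varepsilon<1$ and $L\in(0,5/4]$, and set
$$w=p/J_L,\qquad\gamma=\varepsilon^{-2}-1>0,\qquad A=-w'/w=\gamma s+A_0,\qquad\beta=A(s_1)=L+\gamma s_1 .$$
For a trial threshold $\Lambda$, let $\langle\cdot\rangle$ denote the average under the density proportional to $w(s)\varphi(s-\Lambda)$. The functions $a,b,M$ now refer to $\Lambda$. By (3), $g'(\Lambda)$ is a positive multiple of
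$$\Psi(\Lambda)=\langle a^2-b^2\rangle .$$

Since $w$ is even, every odd $f$ satisfies
$$\langle f\rangle=\langle f(|s|)\tanh\Lambda|s|\rangle. \tag{16}$$
Integration by parts gives $\langle f'\rangle=\langle(A+s-\Lambda)f\rangle$. Taking $f=1$, and then $f=a$ with (12), yields
$$\lambda:=\langle A\rangle=\Lambda-\langle s\rangle\in[0,\Lambda],\qquad\langle a^2\rangle=1-\langle Aa\rangle .$$

By Lemma 5(ii), $A-\min(\lambda,\beta)$ changes sign once, from negative to positive, and has nonnegative mean. Its product with the positive increasing function $a$ thus has nonnegative mean. Jensen's inequality gives $\langle a\rangle\ge R(-\lambda)$. Concavity of $M$ on $[0,\infty)$, $M(0)=0$ and (16) give $\langle M\rangle\le M(\langle s\rangle)$. Therefore
$$\langle a^2\rangle\le1-\min(\lambda,\beta)R(-\lambda),\qquad\langle b\rangle\ge R(\lambda,2\Lambda). \tag{17}$$

*Choice of $L$.* Take $\Lambda=L$. By (15) and (16), $\langle M^2\rangle\le L\langle M\rangle$, so $\langle b^2\rangle\le L^2$. Also $\langle a^2\rangle\ge R(-L)^2$. Hence $\Psi(L)>0$ for $L<\lambda_*$.

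At $L=5/4$ we have $\lambda<\beta$, and $\langle b\rangle\ge L-\lambda$ by Lemma 5(i).

- If $\lambda\le0.35$, then $\langle a^2\rangle\le1-0.68\lambda<(1.25-\lambda)^2\le\langle b^2\rangle$.
- If $\lambda\ge0.35$, use that $1-\lambda R(-\lambda)=(R'+R^2)(-\lambda)$ decreases in $\lambda$. Then (17) gives $\langle a^2\rangle<0.77<0.89^2<\langle b^2\rangle$.

By continuity there is $L\in[\lambda_*,5/4)$ with $\Psi(L)=0$. Fix this $L$. It has $d\ge0$. We now let $\Lambda>0$ vary.

*The case $\lambda<\beta$.* In the variable $u=s-\Lambda$, the averaging density is proportional to $w(u+\Lambda)\varphi(u)$. Hence
$$\Psi'(\Lambda)=-\langle(A-\lambda)(a^2-b^2)\rangle-4\langle b\,\partial_\ell R(-u,2\Lambda)\rangle<0 .$$
The first average is nonnegative because $a^2-b^2$ increases with $u$, while $A-\lambda$ has mean zero and one sign change.

*The case $\lambda\ge\beta$.* Lemma 5(iii) gives $s_1\ge R(-L)$ and, with (16),
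$$d+(1+\gamma)R(-L)\le\beta\le\lambda\le d+(1+\gamma)\langle s\rangle .$$
Thus $\lambda\ge L>0.6$ and $\Lambda=\lambda+\langle s\rangle\ge L+R(-L)\ge2\lambda_*>1.2$. Apply (17).

- If $\lambda\ge1$, then $\langle b\rangle\ge R(\lambda,2\lambda)=\lambda\ge1$, while $\langle a^2\rangle<1$.
- If $\lambda<1$, then $\langle b\rangle\ge R(0.6,2.4)>0.96$, while $\langle a^2\rangle\le1-0.6R(-1)<0.7$.

Either way $\Psi(\Lambda)<0$.

Every zero of $\Psi$ therefore has negative derivative, so $L$ is its only zero. Thus $L$ is stable, which completes the proof of Theorem 2(a). ∎

### C. Weak signals and arbitrary $N$

By (2), maximizing $J_\theta(0)$ is the least-squares quantization problem for a standard Gaussian. Its solution in $\Theta_m$, the Lloyd–Max quantizer, is unique [17]. At this point $M_j^++M_j^-=2\theta_j$. A common shift of the thresholds moves each $M_c$ at rate $1-V_c<1$. By (3), the Hessian thus has negative row sums and nonnegative off-diagonal entries, so it is negative definite. For $m=2$ the maximizer is $(-\lambda_*,\lambda_*)$, which covers $\Theta_b$ as well.

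*Proof of Theorem 2(b).* Take any sequence of optimal arrays with $\varepsilon\to0$ and arbitrary sizes $N$. It suffices to prove the conclusions along a subsequence. Put $v_0=(N+\varepsilon^{-2})^{-1}$. By (1),
$$\varepsilon^{-2}\le-(\log p_W)''\le v_0^{-1}.$$
The Cramér–Rao and Brascamp–Lieb variance inequalities give $v_0\le v\le\varepsilon^2$.

We claim that, along a subsequence, $v/v_0$ is bounded in $L^2$, even after removing up to two elements. This is immediate if $N\varepsilon^2$ is bounded. Otherwise assume that $N\varepsilon^2\to\infty$ and that the empirical distributions $\mu_N$ converge. From $\log v\le2\mathcal H(p_W)\le\log(2\pi ev)$,
$$2I(s;W)=\log(N\varepsilon^2)-E\log(Nv)+O(1).$$
For copies of a fixed element of $\Theta^\circ$, the term $E\log(Nv)$ is bounded above by (6). For a degenerate limit it diverges by Jensen's inequality, because Cramér–Rao gives
$$E\frac1{Nv}\le\frac1{N\varepsilon^2}+EJ_{\mu_N}(s)\to0 .$$
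Optimal arrays therefore have a nondegenerate limit, and (6) with $k=2$ proves the claim.

Now average Lemma 3 and divide by $Ev$. Since $\hat s\to0$ in every $L^q$, $q<\infty$, and $v\le\varepsilon^2$, we obtain (9) and (10) with $1/Ev$ in place of $N$ and $J_\theta(0)$ in place of $g_\mu(\theta)$. Steps 1 and 2 of Sec. III D, with $k=2$, finish the proof. ∎

### D. The summing center

We always have $I(s;Y)\le I(s;W)$, with equality for identical thresholds. Theorem 3(a) therefore follows from Theorem 2(a).

For part (b), put
$$r(s)=\int\Phi(s-\theta)\,d\mu,\qquad S(s)=\int\frac{\varphi(s-\theta)}{h_1(s-\theta)}\,d\mu,\qquad G(\mu)=E\log\frac{r'(s)^2}{S(s)} .$$

**Lemma 6.** *For arrays with nondegenerate limit $\mu$,*
$$\limsup\,[I(s;Y)-c_N]\le G(\mu)/2.$$
*If the thresholds are taken from a fixed finite set, the limit exists and equals $G(\mu)/2$.*

*Proof.* Let $U$ be independent and uniform on $[0,1]$. The variable $(Y+U)/(N+1)$ converges in law to $r(s)$. Upper semicontinuity of entropy on $[0,1]$ gives
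$$\limsup\,[\mathcal H(Y)-\log N]\le\mathcal H(p)+E\log r'(s).$$

Given $s$, $Y$ is a sum of independent Bernoulli variables. Its variance $\tau^2$ satisfies $\tau^2/N\to S(s)$ and $\tau^2/N\ge e^{-C(1+s^2)}$. The local limit theorem for such sums states that
$$\sup_j\big|\tau P(Y=j)-\varphi((j-EY)/\tau)\big|\le C/\tau,$$
with $C$ universal [18]. In particular $\tau P(Y=j)\le C$. Fatou's lemma gives
$$\liminf\,[\mathcal H(Y\mid s)-\tfrac12\log N]\ge\tfrac12E\log(2\pi eS(s)).$$
This proves the upper bound.

For a fixed finite set of thresholds, use all the finite ones in Lemma 1. Then $\tilde s$ and $q_W$ depend only on $Y$. By the delta method, $\sqrt N(\tilde s-s)\Rightarrow\mathcal N(0,S/r'^2)$ given $s$. Let $q^*$ be the Gaussian density with mean $\tilde s$ and variance $S(\tilde s)/(Nr'(\tilde s)^2)$, or zero if $\tilde s$ is infinite. For $0<t<1$,
$$I(s;Y)\ge E\log\frac{(1-t)q^*(s)+tq_W(s)}{p(s)} .$$
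After subtracting $\frac12\log N$, the negative part is uniformly integrable by (8). Fatou's lemma gives $\liminf\,[I(s;Y)-c_N]\ge G(\mu)/2+\log(1-t)$. Let $t\to0$. ∎

*Proof of Theorem 3(b).* Suppose the number of distinct thresholds is bounded along a subsequence. Its limit $\mu$ has finite support, and is nondegenerate by (7) and comparison with identical thresholds. By Lemma 6, $\mu$ maximizes $G$ among nondegenerate measures of finite support. We construct a better one.

Let $B$ be the largest finite atom of $\mu$, and let $\mu_B$ be its mass. For large $T$, set
$$\theta=B+(1+\eta)T,\qquad t=\mu_Be^{-(1-\eta^2)T^2/2},\qquad\nu=\frac{\mu+t\delta_\theta}{1+t}.$$
Then
$$G(\nu)-G(\mu)=-\log(1+t)+E\big[2\log(1+u_1)-\log(1+u_2)\big],$$
where
$$u_1=\frac{t\varphi(s-\theta)}{r'(s)},\qquad u_2=\frac{t\varphi(s-\theta)}{h_1(s-\theta)S(s)} .$$

Substitute $s=B+T+x/((1+\eta)T)$, so that $t\varphi(s-\theta)=e^x\mu_B\varphi(s-B)$. Since $h_1(u)\sim|u|$ at infinity, for fixed $x$ we have $u_1\to e^x$ and $u_2\to e^x/\eta$. For all $x$,
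$$u_1\le e^x,\qquad u_2\le e^x\frac{h_1(s-B)}{h_1(s-\theta)}\le C(1+|x|)e^x .$$
Indeed, the ratio is bounded when $|s-B-T|\le\eta T/2$. Elsewhere it is $O(T)$, while $|x|\ge cT^2$.

Also $p(s)/p(B+T)\to e^{-\alpha x}$, where
$$\alpha=\frac{\sigma^2}{1+\eta}\in(0,1-\eta),$$
and this ratio is at most $e^{-\alpha_Tx}$ with $\alpha_T\to\alpha$. Put $C_\alpha=\int e^{-\alpha x}\log(1+e^x)\,dx\in(0,\infty)$. Dominated convergence gives
$$G(\nu)-G(\mu)=-\log(1+t)+\frac{p(B+T)}{(1+\eta)T}\big[C_\alpha(2-\eta^{-\alpha})+o(1)\big].$$
Here $\eta^{-\alpha}<\eta^{-(1-\eta)}=2$. Moreover $t=o(p(B+T)/T)$, because $\sigma^2<1-\eta^2$. The difference is positive for large $T$, a contradiction. ∎

## V. Conclusion

For log-concave signals in Gaussian noise, with all outputs retained, the tail exponent $\kappa$ determines the diversity of an optimal array whenever $\kappa\ne1$. Lighter tails give a bounded number of exactly repeated elements. Heavier tails require ever more types.

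For Gaussian signals, the homogeneous bithreshold array assumed in Ref. [4] is exactly optimal at large $N$ throughout $\|\zeta\|<1$, and is not optimal at large $N$ for $\|\zeta\|>1$. Reading it without loss takes the separate counts of the outputs $+1$ and $-1$, and not only their difference.

For single-threshold elements with a summing center, the limiting change from one type to unboundedly many lies in $0.938\le\sigma\le1$. The estimate $0.91$ of Ref. [5] assumed two equally populated clusters. The improvement found here moves a small fraction of the thresholds far into the tail, so it need not be visible in simulations of small arrays.

We have not treated the critical case $\kappa=1$, located the summing transition within the stated interval, or estimated how large $N$ must be. For unrestricted elements with $m\ge2$, it also remains open whether one type suffices at large $N$ for every Gaussian signal with $\varepsilon<1$.

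## References

[1] R. Benzi, A. Sutera and A. Vulpiani, J. Phys. A **14**, L453 (1981).

[2] J. J. Collins, C. C. Chow and T. T. Imhoff, Nature **376**, 236 (1995).

[3] N. G. Stocks, Phys. Rev. Lett. **84**, 2310 (2000).

[4] A.-H. Sato, M. Ueda and T. Munakata, arXiv:cond-mat/0309279.

[5] M. D. McDonnell, N. G. Stocks, C. E. M. Pearce and D. Abbott, arXiv:cond-mat/0409528; see also Phys. Lett. A **352**, 183 (2006).

[6] D. B. Kastner, S. A. Baccus and T. O. Sharpee, arXiv:1409.2604.

[7] J. N. Tsitsiklis, Math. Control Signals Systems **1**, 167 (1988).

[8] A. Vempaty, H. He, B. Chen and P. K. Varshney, arXiv:1407.7152.

[9] A. Kipnis and J. C. Duchi, arXiv:1901.03403.

[10] K. Chaloner and K. Larntz, J. Statist. Plann. Inference **21**, 191 (1989).

[11] D. Braess and H. Dette, Ann. Statist. **35**, 772 (2007).

[12] B. S. Clarke and A. R. Barron, IEEE Trans. Inf. Theory **36**, 453 (1990); N. Brunel and J.-P. Nadal, Neural Comput. **10**, 1731 (1998).

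[13] J. G. Smith, Inform. Control **18**, 203 (1971).

[14] L. Lovász and S. Vempala, Random Struct. Algorithms **30**, 307 (2007); R. E. Barlow and F. Proschan, *Mathematical Theory of Reliability* (Wiley, 1965).

[15] M. Demazure, Invent. Math. **21**, 287 (1973).

[16] M. R. Sampford, Ann. Math. Statist. **24**, 130 (1953).

[17] J. Max, IRE Trans. Inf. Theory **6**, 7 (1960); J. C. Kieffer, IEEE Trans. Inf. Theory **29**, 42 (1983).

[18] See J. Pitman, J. Combin. Theory Ser. A **77**, 279 (1997).
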